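\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}

\title{Under ETH, Counting Briberies, Voter Additions, and Voter Deletions in Schulze and Ranked-Pairs Elections Takes Time $2^{\Theta(m^3\log m)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
Hemaspaandra, Lavaee, and Menton showed that attacks on Schulze and ranked-pairs elections are fixed-parameter tractable in the number $m$ of candidates. We ask how much dependence on $m$ is unavoidable. Our voters are unweighted, unpriced, and listed one by one, and ranked pairs uses fixed tie-breaking. For both systems, the exact number of successful briberies, voter additions, or voter deletions can be computed in time $2^{O(m^3\log m)}$ times a polynomial. Under the Exponential Time Hypothesis (ETH), this exponent is optimal up to a constant factor. The same methods give the ETH-tight bound $2^{\Theta(d^2)}$ for counting the 0/1 solutions of $d$ linear equations with 0/1 coefficients. These lower bounds concern counting rather than deciding. For one decision problem, constructive manipulation of ranked pairs, we obtain the ETH-tight bound $2^{\Theta(m\log m)}$, even for a single manipulator.
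\end{abstract}

\section{Introduction}

Schulze voting~\cite{schulze} and ranked pairs~\cite{tideman} have been recommended in part because many attacks on them are NP-hard~\cite{px,xia}. Hemaspaandra, Lavaee, and Menton~\cite{hlm} showed that this protection has a limit. With $m$ candidates and input size $I$, unweighted bribery, manipulation, and control can all be decided in time $f(m)I^{O(1)}$. However, their algorithms for attacks on the voters solve integer programs with $m!$ or more variables. The resulting $f$ is doubly exponential, and they note that it is too large for practical use. How much protection remains thus depends on how small $f$ can be made.

We answer this question for the counting versions of bribery and of control by adding or deleting voters. These ask \emph{how many} attacks within a given budget succeed. Equivalently, they ask for the probability that a uniformly random such change makes a given candidate win or lose. Counts of this kind are used to predict outcomes under uncertain turnout~\cite{wf} and to measure the robustness of a winner~\cite{bbfn}. Throughout, voters are unweighted, unpriced, and listed one by one, and ranked pairs uses fixed tie-breaking.

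Our main result (Theorems~\ref{t:upper} and~\ref{t:lower}) is that for both systems these three counting problems can be solved in time
\[
2^{O(m^3\log m)}\,I^{O(1)},
\]
and that under ETH they cannot be solved in time $2^{o(m^3\log m)}I^{O(1)}$. The exponent is larger than one might expect. There are only $2^{O(m\log m)}$ possible votes, and the winners depend only on which of $2^{O(m^2\log m)}$ orderings the pairwise margins have. The true cost is the number of possible votes raised to a power proportional to the number of pairs of candidates. For plurality and Borda our algorithm runs in time $2^{O(m^2\log m)}I^{O(1)}$, so under ETH attacks on Schulze and ranked pairs are strictly harder to count.

Section~\ref{s:other} gives two more tight bounds. The ILP Hypothesis of Rohwedder and W\k{e}grzycki~\cite{rw} says that integer programs with $d$ equations, bounded coefficients, and bounds on the variables cannot be solved in time $2^{O(d^{2-\varepsilon})}$ times a polynomial. We prove that its counting form follows from ETH, with the optimal bound $2^{\Theta(d^2)}$. We also show that under ETH, \emph{deciding} whether ranked pairs can be constructively manipulated takes time $2^{\Theta(m\log m)}$. So, up to the constant in the exponent, a lone manipulator cannot do better than to try every ballot.

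\section{Presentation of the Key Ideas}

The algorithms of~\cite{hlm} loop over certification frameworks, which are systems of linear inequalities that fix the winners, and test each one with Lenstra's algorithm~\cite{lenstra}. To count, we need frameworks that do not overlap. The comparison tables in Appendix~A of~\cite{hlm} have this property, and each can be written with $O(m^2)$ inequalities.

We also need a replacement for Lenstra's algorithm. If $n_i$ voters cast the $i$th possible vote, then deleting $k_i$ of them for each $i$ is a single integer solution, but it stands for $\prod_i\binom{n_i}{k_i}$ attacks. The total we want is one coefficient of a product $\prod_{i\le N}f_i^{s_i}$ of powers of polynomials in $d$ variables, with $N\approx m!$ and $d=O(m^2)$. Expanding the product takes time $I^{O(d)}$. Instead we walk from the constant term to the desired coefficient, carrying only $N^{O(d)}$ numbers and updating them by differential identities. The linear systems that arise may be singular. We therefore deform the polynomials and the exponents toward a case we can analyze by hand, and interpolate back.

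For the lower bound we must fit a formula of size $m^3\log m$ into an election with $m$ candidates. We use $\Theta(m^2)$ margins as registers of $\Theta(m\log m)$ bits each. The difficulty is that an unweighted voter contributes only $\pm1$ to a margin, and we cannot force large groups of voters to act together. We achieve the same effect by cancellation. Modulo a prime, and up to a degree below that prime, every polynomial with constant term $1$ is a product of factors $1+\mu z$. Such a factor describes a single voter, except for the multiplier $\mu$. We write the discrete logarithm of $\mu$ into the way that voter ranks $O(\varepsilon m)$ extra candidates. Those rankings hold $\Theta(\varepsilon m\log m)$ bits but involve only $O(\varepsilon^2m^2)$ margins, so we can afford to try all values of those margins.

\section{Definitions}

Write $[r]=\{1,\dots,r\}$. For $b\in\N^d$, let $|b|$ be the sum of its entries and let $[x^b]F$ be the coefficient of $x_1^{b_1}\cdots x_d^{b_d}$ in $F$. Logarithms are to base two.

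An election has $m$ candidates and a list of votes, each a linear order of the candidates. The \emph{margin} $D(a,b)$ is the number of votes ranking $a$ above $b$ minus the number ranking $b$ above $a$. We regard it as the weight of a directed edge $(a,b)$.

Let $P(a,b)$ be the maximum, over paths from $a$ to $b$, of the least weight on the path. Candidate $a$ is a \emph{Schulze winner} if $P(a,b)\ge P(b,a)$ for all $b\ne a$. The relation $P(a,b)>P(b,a)$ is transitive~\cite{schulze}. Hence $a$ is the only winner exactly when all these inequalities are strict.

\emph{Ranked pairs} scans the directed edges by decreasing weight. It \emph{locks} an edge unless that edge would close a cycle of locked edges, in which case it \emph{rejects} it. The locked edges form a linear order, whose top candidate wins. Edges of equal weight are scanned in a fixed \emph{tie order}, computable in polynomial time from the candidate set. This covers all the feasible tie-breaking functions of~\cite{hlm}, and our results hold for every such order.

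An instance specifies an election, a candidate $p$, and the data for one of the following attacks.
\begin{description}
\item[Bribery:] Given $k$, choose a new list of votes for the same voters that differs from the old list in at most $k$ places.
\item[Adding voters:] Given $k$ and a list of additional voters, choose at most $k$ of them to join.
\item[Deleting voters:] Given $k$, choose at most $k$ voters to remove.
\item[Partition of voters:] Split the voters into a first and a second group. The winners of the two subelections (in the ties-eliminate variant, only unique winners) meet in a final round in which everyone votes.
\item[Manipulation:] Given a list of additional voters, choose a vote for each.
\end{description}
We say that $p$ \emph{wins} if $p$ is a winner (in the nonunique-winner model) or the only winner (in the unique-winner model). A constructive attack succeeds if $p$ wins, and a destructive attack succeeds if $p$ does not. The counting problem asks for the exact number of successful attacks. Different voters are distinguished even when their votes agree.

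Call a CNF formula \emph{sparse} if each clause has at most three literals and each variable occurs in one, two, or three clauses. By sparsification~\cite{ipz} and the usual splitting of variables~\cite{tovey}, ETH implies that for some $\sigma>0$, satisfiability of sparse formulas with $\nu$ clauses cannot be decided in time $O(2^{\sigma\nu})$.

Finally, we use McGarvey's construction~\cite{mcgarvey}. Take a vote with $c$ immediately above $c'$, together with its reversal in which $c$ and $c'$ are then exchanged. This \emph{McGarvey pair} raises $D(c,c')$ by two and affects no other pair of candidates.

\section{Related Work}

Our starting point is~\cite{hlm}; Dorn and Schlotter~\cite{ds} used a similar approach for swap bribery. Knop, Kouteck\'y, and Mnich~\cite{kkm} reduced the dependence on $m$ to $2^{O(m^6\log m)}$ for deciding very general bribery problems under several other rules. Rohwedder and W\k{e}grzycki~\cite{rw} solve integer programs with $N$ bounded variables, $d$ equations, and bounded coefficients in time $(Nd)^{O(d)}$ times a polynomial. Combined with frameworks, this already gives our upper bound for \emph{deciding} control by adding or deleting voters. The best published ETH lower bound we know for such programs is $2^{\Omega(d\log d)}$~\cite{kpw}.

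Counting versions of control were studied by Wojtas and Faliszewski~\cite{wf}. Hazon et al.~\cite{hazon} computed winning probabilities in time polynomial for each fixed $m$, with a degree that grows with $m$. Boehmer et al.~\cite{bbfn} studied counting swap and shift briberies and left the parameter $m$ open. Algorithms for counting solutions of integer programs, from Barvinok's~\cite{barvinok} to that of Dadush et al.~\cite{dadush}, count each solution once, without the binomial multiplicities that arise when voters are grouped by type.

Our algorithm is a form of Griffiths--Dwork reduction (see~\cite{bls}). The idea of deforming toward a diagonal polynomial to avoid singular recurrences comes from Harvey's work on point counting~\cite{harvey}. Related recurrences have been used to sum over contingency tables~\cite{tgkt}. What we need beyond these ideas is a cost that is polynomial in the number $N$ of factors for fixed $d$, with exponent $O(d)$.

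In the lower bounds, packing a formula into a few large numbers is standard (see, e.g.,~\cite{fprs}). Spending $2^{\varepsilon\nu}$ queries to remove multipliers is in the spirit of Curticapean's block interpolation~\cite{curticapean}. Grouping variables into blocks of logarithmic size follows Lokshtanov, Marx, and Saurabh~\cite{lms}. Manipulation of ranked pairs was shown NP-complete by Xia et al.~\cite{xia}, while manipulation of Schulze is in P~\cite{gaspers,px}.

\section{Algorithms by Looping over Disjoint Frameworks}

We first give the subroutine that takes the place of Lenstra's algorithm, and then apply it to elections.

\subsection{Extracting One Coefficient}

\begin{theorem}\label{t:coeff}
Let $f_1,\dots,f_N\in\Q[x_1,\dots,x_d]$ have constant term $1$ and total degree at most $\delta$, where $\delta\ge1$. Let $s_1,\dots,s_N\in\Z$ and $b\in\N^d$. Then $[x^b]\prod_i f_i^{s_i}$ can be computed in time $(2Nd\delta)^{O(d)}(|b|+L)^{O(1)}$, where $L$ is the bit length of the input.
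\end{theorem}

The proof uses further variables $y_1,\dots,y_N$. Let $S_k$ be the rational span of the monomials $x^ey^\alpha$ with $|\alpha|=k$ and $|e|\le k\delta$. Put $g_i=1+\sum_{j=1}^d i^jx_j^\delta$.

\begin{lemma}\label{l:span}
The space $S_{2d+1}$ is spanned by the polynomials $y_ig_ih$ and $x_j^\delta\bigl(\sum_{i=1}^N i^jy_i\bigr)h$, where $i\in[N]$, $j\in[d]$, and $h\in S_{2d}$.
\end{lemma}

\begin{proof}
Homogenize with a variable $x_0$, so that the monomials of $S_k$ have $x$-degree exactly $k\delta$. For $0\le j\le d$ and $i\in[N]$ put
\[
X_j=x_j^\delta,\qquad \ell_i=\sum_{j=0}^d i^jX_j,\qquad \ell'_j=\sum_{i=1}^N i^jy_i .
\]
Let $\mathfrak a$ be the ideal generated by all $y_i\ell_i$ and by the $X_j\ell'_j$ with $j\ge1$. It also contains $X_0\ell'_0$, since $\sum_iy_i\ell_i=\sum_{j\ge0}X_j\ell'_j$. The generators are homogeneous of degree $\delta$ in $x$ and degree one in $y$, so it suffices to show that $S_{2d+1}\subseteq\mathfrak a$.

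A monomial $x^ey^\alpha$ of $S_{2d+1}$ is divisible by $T=X^\beta y^\alpha$, where $\beta_j=\lfloor e_j/\delta\rfloor$ and so $|\beta|>(2d+1)-(d+1)=d$. We show that $T\in\mathfrak a$ whenever $|\alpha|,|\beta|>d$. Let $Y$ and $J$ be the supports of $\alpha$ and $\beta$, and use downward induction on $|Y|+|J|$. By Descartes' rule of signs, every square submatrix of the matrix $(i^j)$ is nonsingular.

\emph{Case 1: $|Y|>d$.} Take $j\in J$ and write $X_j$ as a linear combination of the $\ell_i$ with $i\in Y$. Each $(T/X_j)\ell_i$ is a multiple of $y_i\ell_i$, so $T\in\mathfrak a$.

\emph{Case 2: $|Y|\le d$ and $|Y|\le|J|$.} Some $\alpha_i$ is at least two. Write $y_i$ as a linear combination of the $\ell'_j$ with $j\in J$ and the $y_{i'}$ with $i'\notin Y$. Each $(T/y_i)\ell'_j$ is a multiple of $X_j\ell'_j$. Each $(T/y_i)y_{i'}$ has larger support, so it lies in $\mathfrak a$ by induction.

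\emph{Case 3: $|J|<|Y|\le d$.} Some $\beta_j$ is at least two. Write $X_j$ as a linear combination of the $\ell_i$ with $i\in Y$ and the $X_{j'}$ with $j'\notin J$, and conclude as in Case~2.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:coeff}]
\emph{The deformation.} For rational $t\neq0$ put
\[
f_{i,t}=(1-t)g_i+tf_i,\qquad s_{i,t}=s_i-1+1/t,\qquad F_t=\prod_i f_{i,t}^{\,s_{i,t}} .
\]
Each power is the formal series $\sum_k\binom{s_{i,t}}{k}(f_{i,t}-1)^k$. Only products of terms whose indices $k$ sum to at most $|b|$ contribute to $x^b$. Thus $t^{|b|}[x^b]F_t$ is a polynomial in $t$ of degree at most $2|b|$, and we want its value at $t=1$. By interpolation, it suffices to compute $[x^b]F_t$ for any $2|b|+1$ positive integers $t$.

\emph{The identities.} For $c\in\N^d$ and $h\in\Q[x,y]$, define
\begin{align*}
\varphi_c(h)&=[x^c]\bigl(h(x,1/f_{1,t},\dots,1/f_{N,t})\,F_t\bigr),\\
\nabla_jh&=\frac{\partial h}{\partial x_j}+\sum_i\frac{\partial f_{i,t}}{\partial x_j}\Bigl(s_{i,t}\,y_ih-y_i^2\frac{\partial h}{\partial y_i}\Bigr).
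\end{align*}
By the chain rule, replacing $h$ by $\nabla_jh$ differentiates the series in the first line with respect to $x_j$. So, with $u_j$ the $j$th unit vector,
\begin{equation}\label{e:step}
(c_j+1)\,\varphi_{c+u_j}(h)=\varphi_c(\nabla_jh),
\end{equation}
and $\varphi_c$ vanishes on the polynomials
\begin{equation}\label{e:rel}
(y_if_{i,t}-1)h\qquad\text{and}\qquad t\,(x_j\nabla_jh-c_jh).
\end{equation}

\emph{Good values of $t$.} Let $U=S_0\oplus\dots\oplus S_{2d}$ and
\[
R=\dim(U\oplus S_{2d+1})\le(N+1)^{2d+1}\bigl((2d+1)\delta+1\bigr)^d=(2Nd\delta)^{O(d)}.
\]
For monomials $h\in S_{2d}$, the polynomials~\eqref{e:rel} lie in $S_{2d}\oplus S_{2d+1}$. Call $t$ \emph{good} if their $S_{2d+1}$-components span $S_{2d+1}$. These components do not depend on $c$. Since $ts_{i,t}=1+t(s_i-1)$, their coefficients are polynomials in $t$ of degree at most two. At $t=0$ they become, up to nonzero constant factors, the polynomials of Lemma~\ref{l:span}. Hence their coefficient matrix has a minor of order $\dim S_{2d+1}$ that is a nonzero polynomial in $t$ of degree at most $2R$. By testing ranks, we find $2|b|+1$ good values among $1,\dots,2R+2|b|+1$.

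\emph{The walk.} Fix a good $t$. We move $c$ from $0$ to $b$ in $|b|$ unit steps and maintain the values of $\varphi_c$ on the monomials of $U$. Initially $\varphi_0(x^ey^\alpha)$ is $1$ if $e=0$ and is $0$ otherwise. For each monomial $h\in U$ we have $\nabla_jh\in U\oplus S_{2d+1}$. Since $t$ is good, we can subtract a combination of the polynomials~\eqref{e:rel} to obtain $h'\in U$ with $\varphi_c(h')=\varphi_c(\nabla_jh)$. Then~\eqref{e:step} gives $\varphi_{c+u_j}(h)$. At the end we output $\varphi_b(1)=[x^b]F_t$.

Each step multiplies the current vector by a rational matrix of order at most $R$. That matrix is found by Gaussian elimination and does not depend on the current vector. Written over a common denominator, it has bit length polynomial in $R$, $L$, and $|b|$. So does the product of the $|b|$ matrices, and the time bound follows.
\end{proof}

\begin{corollary}\label{c:agents}
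Suppose $n$ agents fall into $N$ classes, and class $i$ has a list $O_i$ of vectors in $\{-\Delta,\dots,\Delta\}^d$, where $\Delta\ge1$ and repetitions are allowed. Each agent picks one entry from the list of its class. Given $b\in\Z^d$, the number of joint choices whose sum is coordinatewise at most $b$ can be computed in time $(2Nd\Delta)^{O(d)}(n+L)^{O(1)}$, where $L$ is the bit length of the input.
\end{corollary}

\begin{proof}
Add $\Delta$ to every coordinate of every entry and $n\Delta$ to every $b_j$. If some $b_j$ is now negative, the answer is zero. Otherwise replace each $b_j$ by $\min(b_j,2n\Delta)$. With $n_i$ the size of class $i$, the answer is
\[
[z^nx^b]\ \prod_{j=1}^d(1-x_j)^{-1}\prod_{i=1}^N\Bigl(1+z\sum_{a\in O_i}x^a\Bigr)^{n_i}.
\]
Apply Theorem~\ref{t:coeff} with $N+d$ factors, $d+1$ variables, and degree $2d\Delta+1$.
\end{proof}

\subsection{Bribery, Control, and Manipulation Results}

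\begin{theorem}\label{t:upper}
For Schulze and for ranked pairs, successful briberies, voter additions, voter deletions, and voter partitions can be counted in time $2^{O(m^3\log m)}I^{O(1)}$. Successful manipulations can be counted in time $2^{O(m^2\log m)}I^{O(1)}$. This holds for constructive and destructive attacks and in both winner models.
\end{theorem}

\begin{proof}
A \emph{framework} is a weak order of the $m(m-1)$ directed edges. There are $2^{O(m^2\log m)}$ frameworks, and the margins of each election realize exactly one. Both systems only compare margins with each other, so the framework determines the winners. We add up, over the frameworks in which the attack's goal holds, the number of attacks that realize the framework.

List the edges in an order consistent with the framework. It suffices to compare consecutive edges, so the framework is described by $O(m^2)$ inequalities of the forms $D(e)-D(e')\le0$ and $D(e)-D(e')\le-1$. Each vote contributes $-2$, $0$, or $2$ to each left-hand side. Contributions of voters whom the attack cannot affect are moved to the right-hand side. One more inequality expresses the budget, if there is one.

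The remaining voters are the agents of Corollary~\ref{c:agents}, grouped by their given votes into at most $m!$ classes. For bribery an agent has one entry for each possible final vote, with cost $0$ for its own vote and cost $1$ for the others. For adding or deleting it has two entries, present and absent. The corollary takes time $(m!\cdot m^2)^{O(m^2)}I^{O(1)}=2^{O(m^3\log m)}I^{O(1)}$.

For partition we loop over pairs of frameworks, one per group, and each agent chooses a group. A pair of frameworks determines the finalists, so the final round can be evaluated directly. For manipulation all agents belong to one class, and the corollary takes time $2^{O(m^2\log m)}I^{O(1)}$.
\end{proof}

Under plurality or Borda, victory is a single system of $m-1$ inequalities with $\Delta\le m$. For bribery, adding voters, and deleting voters, the same argument then gives time $2^{O(m^2\log m)}I^{O(1)}$. Taking the cost of a new vote to be the number of swaps it requires, so that $\Delta\le m^2$, gives this bound for unit-price swap and shift bribery as well. This covers the unit-price case of the question in~\cite{bbfn}.

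\section{Matching Lower Bounds}

\begin{theorem}\label{t:lower}
Assume ETH. For Schulze and for ranked pairs, none of the counting problems for bribery, adding voters, and deleting voters can be solved in time $2^{o(m^3\log m)}I^{O(1)}$, or even in time $2^{o(m^3\log m)}I^{o(m^2)}$. This holds for constructive and destructive attacks and in both winner models.
\end{theorem}

We reduce formulas to systems of equations and systems of equations to elections. The parameters are chosen last.

\subsection{From Formulas to Equations}

A \emph{query} consists of a 0/1 matrix $H$ and an integer vector $\tau$. Its answer is the number of 0/1 vectors $x$ with $Hx=\tau$. A \emph{labeling} of a set of integers assigns to each member $\xi$ a vector $\mathrm{lab}(\xi)\in\{0,1\}^\lambda$ so that $\xi=\omega\cdot\mathrm{lab}(\xi)$ for one fixed integer vector $\omega$. We call $\lambda$ its length. Binary notation is an example.

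\begin{lemma}\label{l:formula}
Let a sparse formula with $\nu$ clauses and an integer $r\ge1$ be given. Put $g=\lceil\nu/r^2\rceil$ and $M=2^{9g}$, and assume $M>3\nu+7r^2$. Let a labeling of $\{0,\dots,M^2-1\}$ of length $\lambda$ also be given. Then satisfiability can be decided with at most $M^{4\lambda+1}$ queries, and with time per query polynomial in $M$ and the size of the labeling. Each query matrix has the following form.
\begin{enumerate}
\item It has fewer than $M^4$ columns.
\item It has one row for each triple in $[7]\times[r]\times[r]$, followed by $\lambda$ further rows.
\item Each column has at most one $1$ in each layer $\{\kappa\}\times[r]\times[r]$, and has a label in its last $\lambda$ rows.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: Packing the formula.} A clause shares variables with at most six others. So we can color the clauses with seven colors such that clauses of one color are variable-disjoint. Split each color class into $r^2$ possibly empty groups of at most $g$ clauses. Index the groups by the triples $e=(\kappa,i,j)$, where $\kappa$ is the color.

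A variable shares a group with fewer than $9g$ others. Greedily give each variable $u$ a position $\pi(u)\in\{0,\dots,9g-1\}$ so that the variables of each group have distinct positions. Encode an assignment to the variables of a group by the sum of $2^{\pi(u)}$ over its true variables. This code is less than $M$. Let $T_e$ be the set of codes of assignments that satisfy all clauses of group $e$.

Take an indeterminate $x_e$ for each group, and let $z_u$ be the product of the $x_e$ over the groups in which $u$ occurs. The number of satisfying assignments is
\begin{equation}\label{e:sat}
Z=\Bigl[\prod_ex_e^M\Bigr]\ \prod_u\bigl(1+z_u^{2^{\pi(u)}}\bigr)\ \prod_e\Bigl(1+\sum_{c\in T_e}x_e^{M-c}\Bigr).
\end{equation}
Indeed, a term of the first product is an assignment, and its exponent of $x_e$ is the code of its restriction to group $e$. The second product can bring this exponent up to $M$ in exactly one way if the code lies in $T_e$, and in no way otherwise.

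There are at most $3\nu+7r^2<M$ factors in~\eqref{e:sat}. Each has the form $f(z)$, where $f(0)=1$ and $z$ is a nonempty product of indeterminates from distinct layers.

\emph{Step 2: Splitting the factors.} Let $\ell$ be a prime with $M<\ell\le M^2$. For each such $f$ we find $s_1,\dots,s_M\in\{0,\dots,\ell-1\}$ with
\begin{equation}\label{e:split}
f(z)\equiv\prod_{\mu=1}^M(1+\mu z)^{s_\mu}\pmod{\ell,\ z^{M+1}}.
\end{equation}
Write $f=\sum_ja_jz^j$ and $zf'/f=\sum_{j\ge1}p_jz^j$. Then $ja_j=\sum_{i=1}^jp_ia_{j-i}$. Since $\ell>M$, the residues of $p_1,\dots,p_M$ determine those of $a_1,\dots,a_M$. Comparing logarithmic derivatives, we see that~\eqref{e:split} holds if
\[
\sum_{\mu=1}^Ms_\mu\,\mu^j\equiv(-1)^{j-1}p_j\pmod\ell\qquad\text{for all }j\in[M].
\]
This Vandermonde system is nonsingular, because $1,\dots,M$ are distinct and nonzero modulo $\ell$.

Substitute~\eqref{e:split} for each factor in~\eqref{e:sat}. Multiples of $z^{M+1}$ cannot contribute to the coefficient, so $Z$ is unchanged modulo $\ell$. We now have fewer than $M\cdot M\cdot\ell\le M^4$ factors $1+\mu z$, counted with multiplicity.

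\emph{Step 3: Removing the multipliers.} By exhaustive search, find a primitive root $\gamma$ modulo $\ell$ and write each $\mu$ as $\gamma^\xi$ with $0\le\xi<\ell$. For each factor $1+\gamma^\xi z$, give $H$ a column consisting of the exponent vector of $z$ followed by $\mathrm{lab}(\xi)$. If the labels of a set of columns sum to $w$, then their multipliers have product $\gamma^{\omega\cdot w}$. Hence
\[
Z\equiv\sum_{w\in\{0,\dots,M^4-1\}^\lambda}\gamma^{\omega\cdot w}\cdot\#\{\text{0/1 vectors }x: Hx=(M,\dots,M,w)\}\pmod\ell .
\]
So $M^{4\lambda}$ queries give $Z$ modulo $\ell$.

Since $M\ge512$, Chebyshev's bounds give at least $M\ge3\nu+1$ primes in $(M,M^2]$. We use $3\nu+1$ of them. As $Z\le2^{3\nu}$, it is zero exactly when it vanishes modulo all of these primes.
\end{proof}

\subsection{From Equations to Elections}

For an edge $e=(a,b)$ and a vote $v$, let $\chi_e(v)$ be $1$ if $v$ ranks $a$ above $b$, and $0$ otherwise. Sublists are always counted as sets of positions.

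\begin{lemma}\label{l:election}
Let $A$ and $B$ be disjoint nonempty sets, $W$ a list of $n$ linear orders of $A\cup B$, $E\subseteq A\times B$, and $\tau\in\Z^E$. Put $m=|A|+|B|+7$. Given an oracle for any one of the problems in Theorem~\ref{t:lower}, we can count the sublists $S$ of $W$ with
\[
\sum_{w\in S}\chi_e(w)=\tau_e\qquad\text{for all }e\in E
\]
in time $2^{O(m^2)}(n+1)^{O(1)}$. Each oracle call has at most $m$ candidates and $O(m^2n)$ voters.
\end{lemma}

\begin{proof}
We compute the number $Z_k$ of such sublists of size $k$, for each $k$. Passing to complements and adjusting $\tau$, we may assume $k\le n/2$. Apart from trivial cases, $k\ge1$ and $0\le\tau_e\le k$ for all $e$. The budget of the attack will be $k$.

\emph{The election.} Let $A'=A\cup\{a^*,a^\circ\}$, $B'=B\cup\{b^*,b^\circ\}$, and $e^*=(a^*,b^*)$. The candidates are $A'\cup B'\cup\{p,q\}$ and, for Schulze only, one more candidate $z$. Extend each $w\in W$ to the \emph{pool vote}
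\[
a^*>a^\circ>w>b^\circ>b^*>p>q,
\]
with $z$ last if it is present. For $e\in A'\times B'$ put $\psi_e=\chi_e-\chi_{(q,p)}$. In every election
\[
D(e)-D(q,p)=2\sum_v\psi_e(v).
\]
Pool votes have $\psi_e=\chi_e$, and in particular $\psi_{e^*}=1$.

We handle ties with constants $\eta_e$. For Schulze, $\eta_e$ is $0$ in the nonunique-winner model and $1$ in the unique-winner model. For ranked pairs, $\eta_e$ is $0$ if $e$ precedes $(q,p)$ in the tie order and $1$ otherwise.

Take thresholds $\theta_e\in\{0,\dots,n+1\}$ for $e\in A'\times B'$, with $\theta_{e^*}\le n$, and let $K=100n$. To the pool votes we add \emph{base votes} that produce the following margins.
\begin{itemize}
\item \emph{Strong} edges have weight $2K$. They go from $p$ to each member of $A'$ and from each member of $B'$ to $q$. For Schulze they also go from $q$ to $z$ and from $z$ to each member of $B'$.
\item \emph{Medium} edges are $(q,p)$, of weight $K$, and each $e\in A'\times B'$, of weight $K+2(\theta_e-1+\eta_e)$.
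\item All other pairs of candidates have margin zero.
\end{itemize}

We need every base vote to have $\psi_{e^*}\le0$. If $n$ is odd, first add one vote with $\psi_{e^*}=0$. Every margin now differs from its target by an even number. At this point $D(e^*)-D(q,p)=2n$, while the target difference is at most $2n$. So $D(e^*)$ must rise, and $D(q,p)$ must rise at least as much. Bring $D(e^*)$ to its target with copies of the two votes
\[
a^*>b^*>q>p>\overrightarrow{C}\qquad\text{and}\qquad\overleftarrow{C}>q>p>a^*>b^*,
\]
where $\overrightarrow{C}$ and $\overleftarrow{C}$ list the other candidates in opposite orders. These votes have $\psi_{e^*}=0$ and together affect only the pairs $\{a^*,b^*\}$ and $\{p,q\}$. Next bring $D(q,p)$ to its target with McGarvey pairs, whose votes rank $q$ above $p$ and so have $\psi_{e^*}\le0$. For every other pair of candidates, use McGarvey pairs whose first vote has $a^*>b^*$ and $q>p$. Both votes of such a pair have $\psi_{e^*}=0$. In all we use $O(m^2n)$ votes.

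\emph{When $p$ wins.} An attack changes each margin by at most $2k\le n$. So strong edges stay heavier than medium edges, and medium edges stay heavier than all the rest. We claim that, after the attack,
\begin{equation}\label{e:wins}
p\text{ wins}\iff D(e)-D(q,p)\ge2\eta_e\text{ for some }e\in A'\times B'.
\end{equation}
For Schulze, the strong edges make $X=B'\cup\{q,z\}$ strongly connected. The heaviest edge entering $X$ lies in $A'\times B'$, and the heaviest edge entering $p$ is $(q,p)$. Thus each $x\in X$ has $P(p,x)=\max_{e\in A'\times B'}D(e)$ and $P(x,p)=D(q,p)$. Each $a\in A'$ has $P(p,a)>D(q,p)\ge P(a,p)$. Since margins differ by even numbers, \eqref{e:wins} follows in both winner models.

For ranked pairs, all strong edges are locked. If $(q,p)$ is the first medium edge scanned, it is locked and $p$ loses. Otherwise the first medium edge is some $(a,b)\in A'\times B'$. It is locked, and the path $p,a,b,q$ causes $(q,p)$ to be rejected. All of $A'\times B'$ is then locked, so $p$ wins. This proves~\eqref{e:wins}.

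Let $G_e$ be the amount by which the attack lowers $\sum_v\psi_e(v)$. By~\eqref{e:wins}, the destructive attack succeeds exactly when
\[
G_e\ge\theta_e\quad\text{for all }e\in A'\times B'.
\]
The constructive and destructive counts add up to the total number of attacks, which is easily computed. So either oracle lets us count the attacks that meet all the thresholds.

\emph{Deleting voters.} Set $\theta_{e^*}=k$. Only pool votes have $\psi_{e^*}=1$. So the attacks that meet this threshold are exactly the deletions of a sublist $S$ of $k$ pool votes, whatever the other thresholds and the base votes are. For these attacks $G_e=\sum_{w\in S}\chi_e(w)\ge0$, so a threshold of zero imposes no condition. We can impose an equality $G_e=t$ by subtracting the count for $\theta_e=t+1$ from the count for $\theta_e=t$. Inclusion--exclusion over $E$ therefore gives $Z_k$ with $2^{|E|}$ calls.

\emph{Adding voters.} Use the same election, and let the additional voters cast the reversals of the pool votes. Adding the reversal of a vote has the same effect on the margins as deleting that vote. So the previous paragraph applies.

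\emph{Bribery.} Set $\theta_{e^*}=2k$. An attack meets this threshold exactly when it changes a sublist $S$ of $k$ pool votes into votes with $b^*>a^*$ and $q>p$. For these attacks
\[
G_e=\sum_{w\in S}\chi_e(w)+k-\sum_{\text{new votes }v}\chi_e(v),
\]
which lies between $0$ and $2k$. As before, we can impose equalities on any of the other $G_e$, using $2^{O(m^2)}$ calls. Require
\[
G_{(a^\circ,b)}=2k\ \ (b\in B),\qquad G_{(a^\circ,b^\circ)}=k,\qquad G_{(a,b^\circ)}=2k\ \ (a\in A).
\]
Pool votes have $\chi_e=1$ on all these edges. So the requirements say exactly that each new vote has $B>a^\circ>b^\circ>A$. New votes then have $\chi_e=0$ for $e\in E$. If we also require $G_e=k+\tau_e$ for $e\in E$, the count is $\rho^kZ_k$, where $\rho$ is the number of permitted new votes. With $m'$ candidates,
\[
\rho=\frac{m'!\,|A|!\,|B|!}{4\,(|A|+|B|+2)!}>0,
\]
and dividing by $\rho^k$ gives $Z_k$.
\end{proof}

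\subsection{Choosing the Parameters}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Suppose one of the problems can be solved in time $2^{o(m^3\log m)}I^{o(m^2)}$. Fix a rational $\varepsilon\in(0,1)$. Given a sparse formula with $\nu$ clauses, let $r$ be the least positive integer such that $h=\lceil\varepsilon r\rceil$ and $g=\lceil\nu/r^2\rceil$ satisfy $h\log h\ge18g$. As $\nu\to\infty$, minimality gives $h\log h=(18+o(1))g$, and so
\[
\nu=(1+o(1))\,r^2g=\Theta(\varepsilon r^3\log r).
\]
In particular, $M=2^{9g}$ exceeds $3\nu+7r^2$ for large $\nu$, and $M^2\le h^h$.

Write each $\xi<M^2$ as $\sum_{i=1}^h\xi_ih^{i-1}$ with $0\le\xi_i<h$. Its label has one entry for each $(i,j)\in[h]\times[h]$, equal to $1$ exactly when $j\le\xi_i$. This is a labeling of length $\lambda=h^2$, with $\omega_{ij}=h^{i-1}$. Apply Lemma~\ref{l:formula}.

To answer a query, we turn its columns into votes. Take candidates $a^\kappa_i,b^\kappa_i$ for $\kappa\in[7]$ and $i\in[r]$, and $a^0_i,b^0_i$ for $i\in[h]$. Let $A^\kappa$ and $B^\kappa$ be the sets of $a$'s and of $b$'s with superscript $\kappa$. Row $(\kappa,i,j)$ corresponds to the edge $(a^\kappa_i,b^\kappa_j)$, and label row $(i,j)$ to the edge $(a^0_i,b^0_j)$. The vote for a column is the concatenation of eight blocks.
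\begin{itemize}
\item If the column has its $1$ of layer $\kappa$ in row $(\kappa,i,j)$, then block $\kappa$ is
\[
B^\kappa\setminus\{b^\kappa_j\}>a^\kappa_i>b^\kappa_j>A^\kappa\setminus\{a^\kappa_i\}.
\]
If it has no $1$ in that layer, block $\kappa$ is $B^\kappa>A^\kappa$.
\item If the column carries the label of $\xi$, then block $0$ is $b^0_h>\dots>b^0_1$, with each $a^0_i$ inserted above exactly $\xi_i$ of these candidates.
\end{itemize}
The values $\chi_e$ of this vote on the chosen edges are the entries of the column. So Lemma~\ref{l:election} answers the query, with $m=14r+2h+7=\Theta(r)$ and instances of size $I=M^{O(1)}$.

For fixed $\varepsilon$ we have $m^3\log m=O(\nu)$, $m^2\log I=O(r^2g)=O(\nu)$, and $m^2+\log M=o(\nu)$. Hence each query takes time $2^{o(\nu)}$. The number of queries is at most
\[
M^{4h^2+1}=2^{O(gh^2)}=2^{O(\varepsilon^2\nu)},
\]
where, for large $\nu$, the hidden constant does not depend on $\varepsilon$. For small enough $\varepsilon$ the total time is $O(2^{\sigma\nu})$, contradicting ETH.
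\end{proof}

\section{Other Results}\label{s:other}

\subsection{Integer Programs with Few Equations}

\begin{theorem}\label{t:ilp}
Given $H\in\{0,1\}^{d\times n}$ and $\tau\in\Z^d$, the number of $x\in\{0,1\}^n$ with $Hx=\tau$ can be computed in time $2^{O(d^2)}I^{O(1)}$. Under ETH it cannot be computed in time $2^{o(d^2)}I^{O(1)}$.
\end{theorem}

\begin{proof}
For the algorithm, treat the columns as agents in at most $2^d$ classes, write each equation as two inequalities, and apply Corollary~\ref{c:agents}.

For the lower bound, fix a rational $\varepsilon\in(0,1)$ and let $r$ be least with $g=\lceil\nu/r^2\rceil\le\varepsilon r^2$. Then $r^4=\Theta(\nu/\varepsilon)$ and $g^2=\Theta(\varepsilon\nu)$. For large $\nu$, Lemma~\ref{l:formula} applies with binary labels of length $18g$. It makes $2^{O(g^2)}=2^{O(\varepsilon\nu)}$ queries. Each has size $2^{o(\nu)}$ and $d=7r^2+18g$ rows, so $d^2=O(\nu/\varepsilon)$. A $2^{o(d^2)}I^{O(1)}$ algorithm would answer each query in time $2^{o(\nu)}$. For small $\varepsilon$ this contradicts ETH.
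\end{proof}

\subsection{Deciding Manipulation for Ranked Pairs}

\begin{theorem}\label{t:manip}
Constructive manipulation of ranked pairs can be decided in time $m!\,I^{O(1)}$. Under ETH it cannot be decided in time $2^{o(m\log m)}I^{O(1)}$, even with one manipulator.
\end{theorem}

\begin{proof}
\emph{The algorithm.} The argument rests on the description of ranked-pairs outcomes as stacks, due to Zavist and Tideman~\cite{zt}. Suppose a manipulation produces the final order $L$. Call an edge \emph{forward} if it agrees with $L$ and \emph{backward} otherwise. Each backward edge $(b,a)$ was rejected because of a forward path from $a$ to $b$ whose edges were all scanned earlier. Now let every manipulator vote $L$. No forward edge loses weight and no backward edge gains weight, so that path is still scanned before $(b,a)$. By induction along the new scan, exactly the forward edges are locked. It therefore suffices to try the $m!$ manipulations in which all manipulators vote alike.

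\emph{Threshold constraints.} Take a sparse formula with $\nu$ clauses, $\nu$ large. Put $g=\lfloor(\log\nu)/10\rfloor$, $Q=2^g$, and $K=\lceil3\nu/g\rceil$. Split the variables into $K$ blocks of size $g$, padding with unused variables. Represent the assignment to each block twice, by unknowns $c,c'\in\{0,\dots,Q-1\}$. A \emph{test} is a condition $c<t$ or $c\ge t$ on one unknown, with $t\in[Q-1]$. A \emph{constraint} is a disjunction of tests.

The constraints $(c<t\vee c'\ge t)$ and $(c'<t\vee c\ge t)$, for all $t$, force $c=c'$. For each clause, and each tuple $(t_i)$ of values of its at most three blocks that falsifies it, add the constraint $\bigvee_i(c_i<t_i\vee c'_i\ge t_i+1)$, omitting the impossible conditions $c_i<0$ and $c'_i\ge Q$. The constraints are satisfiable exactly when the formula is. Each has at most six tests, on distinct unknowns. Each unknown occurs in at most $R=2Q+3gQ^3$ constraints and shares constraints with $O(g)$ other unknowns.

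\emph{Sharing candidates.} By greedy coloring, a graph with $n$ vertices and maximum degree $\Delta$ splits into at most $n/s+\Delta+1$ independent sets of size at most $s$. We make three partitions.
\begin{enumerate}
\item Split the unknowns into $2K/Q+O(g)$ \emph{bundles} of size at most $Q$, so that no constraint has two tests in one bundle. Call two constraints \emph{neighbors} if they have tests in a common bundle. Each constraint has at most $6QR$ neighbors, itself included.
\item Split the at most $2KR$ constraints into $O(K+QR)$ \emph{source classes} of size at most $R$, none containing two distinct neighbors.
\item Split the constraints again, into $O(QR^2)$ \emph{sink classes} of unrestricted size. Distinct constraints $\gamma$ and $\gamma'$ must be separated whenever $\gamma'$ is a neighbor of a member of the source class of $\gamma$.
\end{enumerate}
Let $a(\gamma)$ and $b(\gamma)$ be the source class and the sink class of $\gamma$. Conditions 3 and 2, in that order, give
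\begin{equation}\label{e:private}
\gamma_1\in a(\gamma),\ \ \gamma_2\in b(\gamma),\ \ \gamma_1\text{ and }\gamma_2\text{ neighbors}\quad\Longrightarrow\quad\gamma_2=\gamma\text{ and }\gamma_1=\gamma .
\end{equation}

\emph{The election.} The candidates are $p,u,v$, the source classes, the sink classes, the unknowns, and markers $r_1,s_1,\dots,r_{Q-1},s_{Q-1}$ for each bundle. We count the markers as part of their bundle. Since $QR^2=o(K)$, we have $m=O(K)=O(\nu/\log\nu)$. The test $c<t$ is represented by the edge $(c,r_t)$ and the test $c\ge t$ by the edge $(s_t,c)$, using the markers of $c$'s bundle. With McGarvey pairs, create the following five tiers of edges, of weights $20,16,12,8,4$ respectively. All other pairs have margin zero.
\begin{enumerate}
\item The path $r_1,s_1,r_2,\dots,s_{Q-1}$ in each bundle; the edge $(p,u)$; the edges $(a,u)$ and $(v,b)$ for all source classes $a$ and sink classes $b$; and the edges $(a(\gamma),x)$ and $(y,b(\gamma))$ for each test $(x,y)$ of each constraint $\gamma$.
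\item The edges of all possible tests.
\item The edges $(b(\gamma),a(\gamma))$ for all constraints $\gamma$.
\item The edge $(u,v)$.
\item The edge $(v,p)$.
\end{enumerate}
One more vote changes each margin by one, so the tiers are scanned in this order and before all other edges. Tier~1 is acyclic and is always locked.

Suppose the constraints have a solution. The manipulator ranks $p$ first, followed by the source classes, $u$, $v$, the bundles, and the sink classes. Within a bundle the markers appear in path order. An unknown of value $t$ is placed below $s_t$ and above $r_{t+1}$, as far as these exist. Call an edge forward if it agrees with this vote. The forward edges of tier~2, which are the true tests, are scanned first in their tier and locked. Each false test is then rejected, because of the path $r_t,s_t,c$ or $c,r_t,s_t$. Each edge of tier~3 is rejected because of a path $a(\gamma),x,y,b(\gamma)$ through a true test. Then $(u,v)$ is locked and $(v,p)$ is rejected. All remaining positive edges are forward and are locked, so $p$ wins.

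Conversely, suppose some vote makes $p$ win. Then $(v,p)$ was rejected. The only earlier edge into $v$ is $(u,v)$, so that edge was locked. Hence no edge $(b,a)$ of tier~3 was locked, for otherwise $v,b,a,u$ would be a locked path. So for each $\gamma$ there is a locked path from $a(\gamma)$ to $b(\gamma)$ in tiers 1 and~2. Its interior lies in a single bundle. It enters that bundle at the tail of a test of some $\gamma_1\in a(\gamma)$, and leaves at the head of a test of some $\gamma_2\in b(\gamma)$. By~\eqref{e:private}, both tests belong to $\gamma$, which has only one test in that bundle. Thus some test $(x,y)$ of $\gamma$ has $x$ above $y$ in the final order.

Give each unknown the value equal to the number of markers $r_t$ of its bundle that finish above it. The markers finish in path order, so every test whose edge agrees with the final order is true. All constraints are therefore satisfied. Since $m\log m=O(\nu)$, a $2^{o(m\log m)}I^{O(1)}$ algorithm would contradict ETH.
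\end{proof}

The first paragraph of this proof is also valid for weighted voters. Unless $\mathrm P=\mathrm{NP}$, it thus conflicts with the five-candidate hardness claim in Theorem~7.3 of~\cite{hlm}. The problem lies at the end of that reduction: the relations $b_1\succ a_2$, $a_2\succ b_2$, $b_2\succ a_1$, and $a_1\succ b_1$ form a cycle and cannot all be fixed. We make no use of that theorem.

\section{Open Problems}

Table~\ref{tab} collects the bounds proved in this paper.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c|c}
Problem & Upper bound & Lower bound & Theorems\\\hline
Counting briberies & $2^{O(m^3\log m)}$ & matching & \ref{t:upper}, \ref{t:lower}\\
Counting voter additions or deletions & $2^{O(m^3\log m)}$ & matching & \ref{t:upper}, \ref{t:lower}\\
Counting voter partitions & $2^{O(m^3\log m)}$ & not matched & \ref{t:upper}\\
Counting manipulations & $2^{O(m^2\log m)}$ & not matched & \ref{t:upper}\\\hline
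Constructive ranked-pairs manipulation & $2^{O(m\log m)}$ & matching & \ref{t:manip}\\
Counting solutions, $d$ 0/1 equations & $2^{O(d^2)}$ & matching & \ref{t:ilp}
\end{tabular}
\caption{\label{tab}Running times up to polynomial factors. Lower bounds assume ETH. The first four rows apply to both Schulze and ranked pairs.}
\end{table}

The main remaining question is the optimal dependence on $m$ for \emph{deciding} bribery and voter control. Step~2 of Lemma~\ref{l:formula} relies on cancellation, so it gives no lower bound for decision or for approximate counting. For the same reason, Theorem~\ref{t:ilp} says nothing about the ILP Hypothesis itself. We also do not know whether our bounds for counting partitions and manipulations are optimal. Partition has no budget with which to protect the base votes, and manipulators have no prescribed votes in which to store the columns.

\end{document}
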